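# An Elementary Proof of Markovian Network Equilibrium with Variable Demand and Multi-commodity Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markovian network game, each player controls a Markov chain whose action costs rise with congestion. Yu, Calderone, Li, Ratliff and Açıkmeşe showed that, when players may also quit, any solutions of a certain primal-dual pair of convex programs together satisfy the Wardrop principle. We give a short, self-contained proof of this theorem and of its multi-commodity counterpart. Up to a constant, the dual objective is minus a sum of nonnegative terms, each measuring the violation of one equilibrium condition. A single best response shows that these terms can all vanish at once. The proof needs no multiplier theorem, duality theorem, separation argument or fixed point theorem.

**Key words:** Wardrop equilibrium, Markov decision process, dynamic programming

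## 1 Introduction

The Wardrop principle says that traffic in equilibrium uses only cheapest routes [Wardrop, 1952]. Such equilibria can be found by minimizing a convex potential [Beckmann et al., 1956]. Calderone and Sastry [2017] carried this approach over to players who face a Markov decision process (MDP), and Yu et al. [2019] added a quitting option and heterogeneous ending times. The main result of Yu et al., their Theorem 1, states that *any* optimal flow and *any* optimal dual potential together satisfy the equilibrium conditions of the game with quitting. Their Theorem 2 is the counterpart for several commodities.

Results of this kind are usually derived from a general existence or duality theorem. Yu et al. invoke the Karush-Kuhn-Tucker (KKT) theorem [Rockafellar, 1970, Sec. 28]. For related potential mean field games, Bonnans et al. [2021, Thm. 4.4] use Fenchel-Rockafellar duality under a qualification condition. Liu and Pfeiffer [2023, Sec. 2] obtain an equilibrium from Brouwer's theorem and then identify it with the minimizer. Liu et al. [2026] allow transitions that depend on the flow and work with KKT points. Guo et al. [2022] describe equilibria through the complementarity conditions of the linear program of an MDP.

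The ideas closest to ours come from the Frank-Wolfe method. Its linearization gap is a Fenchel duality gap [Lacoste-Julien et al., 2012]. It is also a complementarity gap, so the linear programming prices of the problem linearized at a minimizer are valid for the original problem [Braun and Pokutta, 2021; Pokutta, 2023, Sec. 4.4]. For Markovian networks, Yu et al. [2019, Lemmas 2 and 3] solve the linearized problem by dynamic programming, and use this in their algorithms.

The KKT proof is brief on the page, but it depends on two substantial facts: a) multipliers exist, which rests on a separation theorem or Farkas' lemma, and b) every solution of the stated dual program supplies such multipliers, which requires identifying that program with the Lagrange dual through convex conjugates. We remove both.

1. We prove the variable demand theorem, under its original hypotheses and for every primal-dual pair of solutions, using one summation by parts, the Bellman recursion and one derivative along a segment. The primal and dual optimal values are never compared.
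2. We show that the same three steps prove the multi-commodity theorem.

The ingredients are not new. Our best response is the one in the lemmas of Yu et al., and we construct it from scratch. Evaluating it at a minimizer is the observation of Braun and Pokutta. Splitting an optimality gap into nonnegative terms is classical in network optimization [Rockafellar, 1984]. Our contribution is to assemble these into a complete proof that relies on no cited result.

Section 2 collects two elementary facts about flows. Section 3 states the theorems, Section 4 concludes, and the Appendix proves the theorems.

We write $[N]=\{1,\dots,N\}$. Unless stated otherwise, $t$ ranges over the times $[T]$, $s$ and $s'$ over the states $[S]$, and $a$ and $a'$ over the actions $[A]$. For arrays of the same shape, $\langle\cdot,\cdot\rangle$ is the sum of the entrywise products. Inequalities and maxima of arrays are entrywise, and $\phi(y)$ and $\psi(z)$ have entries $\phi_{tsa}(y_{tsa})$ and $\psi_{ts}(z_{ts})$.

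## 2 Preliminaries and background

Fix transition probabilities $P_{sas'}\ge 0$ with $\sum_{s'}P_{sas'}=1$. A *flow with supply* $q\in\mathbb R_+^{T\times S}$ is an array $y\in\mathbb R_+^{T\times S\times A}$ such that

$$
\sum_a y_{tsa}=q_{ts}+\sum_{s',a}P_{s'as}\,y_{t-1,s'a}\qquad\text{for all } t,s, \tag{1}
$$

where $y_{0s'a}=0$. Summing (1) over $s$ shows that the total flow at time $t$ equals the total supply up to time $t$. In particular, no entry of $y$ exceeds $\sum_{t,s}q_{ts}$.

For a *potential* $v\in\mathbb R^{T\times S}$, put $v_{T+1,s}=0$ and

$$
(Dv)_{tsa}=v_{ts}-\sum_{s'}P_{sas'}v_{t+1,s'}.
$$

Multiplying (1) by $v_{ts}$ and summing over $t,s$ gives the summation by parts formula

$$
\langle y,Dv\rangle=\langle q,v\rangle. \tag{2}
$$

The second fact is the usual backward and forward induction for an MDP [Puterman, 1994].

**Lemma 1.** *For every $c\in\mathbb R^{T\times S\times A}$ there is a potential $\hat v$ with $D\hat v\le c$ such that every supply $q\geq 0$ has a flow $\hat y$ with $\langle\hat y,c-D\hat v\rangle=0$.*

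**Proof.** For $t=T,\dots,1$, set $\hat v_{ts}=\min_a\big(c_{tsa}+\sum_{s'}P_{sas'}\hat v_{t+1,s'}\big)$, and let $\pi_{ts}$ be a minimizing action. Then $(D\hat v)_{tsa}\le c_{tsa}$, with equality when $a=\pi_{ts}$. For $t=1,\dots,T$, define $\hat y$ by assigning the whole right side of (1) to the action $\pi_{ts}$. ∎

## 3 Markovian network equilibrium

The games and programs in this section are those of Yu et al. [2019, Sec. 3], written in the notation above.

### 3.1 Variable demand

**Game 1.** A mass $p_{ts}$ of players arrives in state $s$ at time $t$. A part $z_{ts}$ of this mass quits on arrival, and each of these players pays $\psi_{ts}(z_{ts})$. The others choose one action per period through time $T$ and move according to $P$. When a mass $y_{tsa}$ takes action $a$ in state $s$ at time $t$, each of these players pays $\phi_{tsa}(y_{tsa})$.

**Assumption 1.** We have $p\ge0$. All $\phi_{tsa},\psi_{ts}:[0,\rho]\to\mathbb R$ are continuous and strictly increasing, where $\rho=\sum_{t,s}p_{ts}$.

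The primal program is

$$
\begin{aligned}
\min_{y,z}\quad&\sum_{t,s,a}\int_0^{y_{tsa}}\phi_{tsa}(\alpha)\,d\alpha+\sum_{t,s}\int_0^{z_{ts}}\psi_{ts}(\alpha)\,d\alpha\\
\text{s.t.}\quad&0\le z\le p,\qquad y\text{ is a flow with supply }p-z.
\end{aligned}\tag{3}
$$

The dual program is

$$
\begin{aligned}
\max_{u,v,w,\lambda}\quad&\langle p,v-\lambda\rangle-\sum_{t,s,a}\int_{\phi_{tsa}(0)}^{u_{tsa}}\phi_{tsa}^{-1}(\alpha)\,d\alpha-\sum_{t,s}\int_{\psi_{ts}(0)}^{w_{ts}}\psi_{ts}^{-1}(\alpha)\,d\alpha\\
\text{s.t.}\quad&Dv\le u,\qquad v\le w+\lambda,\qquad\lambda\ge0.
\end{aligned}\tag{4}
$$

Here $u_{tsa}$ and $w_{ts}$ lie in the ranges of $\phi_{tsa}$ and $\psi_{ts}$, as they must for the integrals to be defined. We use "primal" and "dual" only as names, and assume no relation between the two programs.

**Theorem 1.** *Under Assumption 1, both (3) and (4) have solutions. Let $(y,z)$ be any solution of (3) and $(u,v,w,\lambda)$ any solution of (4). Then $u=\phi(y)$, $w=\psi(z)$, and*

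$$
z_{ts}<p_{ts}\ \Longrightarrow\ v_{ts}\le\psi_{ts}(z_{ts}),\qquad\quad
z_{ts}>0\ \Longrightarrow\ v_{ts}\ge\psi_{ts}(z_{ts}). \tag{5}
$$

*Moreover, whenever $y_{tsa}>0$,*

$$
v_{ts}=\min_{a'}\Big(\phi_{tsa'}(y_{tsa'})+\sum_{s'}P_{sa's'}v_{t+1,s'}\Big), \tag{6}
$$

*and $a$ attains the minimum.*

**Proof.** The proof is in Appendix A.1.

This contains Theorem 1 of Yu et al. [2019]. Indeed, for $p_{ts}>0$, condition (5) and the monotonicity of $\psi_{ts}$ give their three cases:

- if $z_{ts}=0$, then $v_{ts}\le\psi_{ts}(0)\le\psi_{ts}(p_{ts})$;
- if $0<z_{ts}<p_{ts}$, then $v_{ts}=\psi_{ts}(z_{ts})$;
- if $z_{ts}=p_{ts}$, then $v_{ts}\ge\psi_{ts}(p_{ts})\ge\psi_{ts}(0)$.

Since $v_{T+1,s}=0$, equation (6) covers both their terminal condition and their recursion.

**Remark 1.** An optimal $v$ need not be the value function of the MDP with costs $\phi(y)$. For example, if $p_{1s}=0$, then $v_{1s}$ can be lowered at will. Checking (5) and (6) for the value function alone would therefore not prove the theorem. Step 1 of the proof is what lets us treat all dual solutions at once.

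### 3.2 Multi-commodity flow

Let $\mathbb T\subseteq[T]$ be a set of ending times with $T\in\mathbb T$. By a *$\tau$-flow* we mean a flow as in Section 2 with horizon $\tau$ in place of $T$. An array with superscript $\tau$ is indexed by $t\le\tau$ and is extended by zero to $t>\tau$.

**Game 2.** For each $\tau\in\mathbb T$ and $t\le\tau$, a mass $p^\tau_{ts}$ arrives in state $s$ at time $t$ and plays through time $\tau$, with no option to quit. These players generate a $\tau$-flow $y^\tau$. Everyone faces the action costs $\phi(Y)$, where $Y=\sum_\tau y^\tau$.

**Assumption 2.** We have $p^\tau\ge0$ for each $\tau\in\mathbb T$. All $\phi_{tsa}:[0,\rho]\to\mathbb R$ are continuous and strictly increasing, where $\rho=\sum_{\tau,t,s}p^\tau_{ts}$.

The two programs are now

$$
\begin{aligned}
\min_{(y^\tau)}\quad&\sum_{t,s,a}\int_0^{Y_{tsa}}\phi_{tsa}(\alpha)\,d\alpha\\
\text{s.t.}\quad&y^\tau\text{ is a $\tau$-flow with supply }p^\tau\quad\text{for all }\tau\in\mathbb T,
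\end{aligned}\tag{7}
$$

and, with $u_{tsa}$ again in the range of $\phi_{tsa}$,

$$
\begin{aligned}
\max_{u,(v^\tau)}\quad&\sum_\tau\langle p^\tau,v^\tau\rangle-\sum_{t,s,a}\int_{\phi_{tsa}(0)}^{u_{tsa}}\phi_{tsa}^{-1}(\alpha)\,d\alpha\\
\text{s.t.}\quad&(Dv^\tau)_{tsa}\le u_{tsa}\quad\text{for all }\tau\in\mathbb T,\ t\le\tau,\ s,\ a.
\end{aligned}\tag{8}
$$

**Theorem 2.** *Under Assumption 2, both (7) and (8) have solutions. Let $(y^\tau)$ be any solution of (7) and $(u,(v^\tau))$ any solution of (8). Then $u=\phi(Y)$. Moreover, whenever $y^\tau_{tsa}>0$,*

$$
v^\tau_{ts}=\min_{a'}\Big(\phi_{tsa'}(Y_{tsa'})+\sum_{s'}P_{sa's'}v^\tau_{t+1,s'}\Big), \tag{9}
$$

*and $a$ attains the minimum.*

**Proof.** The proof is in Appendix A.2.

Since $v^\tau_{\tau+1,s}=0$, this contains Theorem 2 of Yu et al. [2019].

## 4 Conclusion

Both equilibrium theorems follow from reading the dual program as the minimization of the total violation of the equilibrium conditions. The Bellman recursion produces a point with no violation, so no dual solution has any. The finite horizon is what makes Lemma 1 immediate, and an infinite-horizon model would need a replacement for that lemma. We have not revisited the complexity bounds for the algorithms of Yu et al., which are separate results.

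## A Appendix

### A.1 Proof of Theorem 1

The feasible set of (3) is closed and convex, contains $(0,p)$, and has all coordinates in $[0,\rho]$. The objective is continuous, so a solution exists. Fix any solution $x=(y,z)$.

**Step 1: the dual program minimizes a sum of nonnegative terms.** Let $x'=(y',z')$ be feasible for (3) and $\xi=(u,v,w,\lambda)$ feasible for (4). Define

$$
E(x',\xi)=\langle y',u-Dv\rangle+\langle z',w+\lambda-v\rangle+\langle p-z',\lambda\rangle. \tag{A.1}
$$

By the constraints, all six arrays in these inner products are nonnegative. By (2) with $q=p-z'$,

$$
E(x',\xi)=\langle y',u\rangle+\langle z',w\rangle-\langle p,v-\lambda\rangle. \tag{A.2}
$$

Define also

$$
I(\xi)=\sum_{t,s,a}\int_{\phi_{tsa}(y_{tsa})}^{u_{tsa}}\big(\phi_{tsa}^{-1}(\alpha)-y_{tsa}\big)\,d\alpha+\sum_{t,s}\int_{\psi_{ts}(z_{ts})}^{w_{ts}}\big(\psi_{ts}^{-1}(\alpha)-z_{ts}\big)\,d\alpha. \tag{A.3}
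$$

Each integrand is strictly increasing and vanishes at the lower limit. So each integral is positive unless its two limits coincide, whichever limit is larger.

Now add (A.2), at $x'=x$, and (A.3) to the objective of (4). The variables $u,v,w,\lambda$ all cancel, leaving the constant

$$
\langle y,\phi(y)\rangle+\langle z,\psi(z)\rangle-\sum_{t,s,a}\int_{\phi_{tsa}(0)}^{\phi_{tsa}(y_{tsa})}\phi_{tsa}^{-1}-\sum_{t,s}\int_{\psi_{ts}(0)}^{\psi_{ts}(z_{ts})}\psi_{ts}^{-1}.
$$

Hence the solutions of (4) are exactly the feasible $\xi$ that minimize $E(x,\xi)+I(\xi)\ge0$.

**Step 2: the minimum is zero.** Take $\hat v$ from Lemma 1 with $c=\phi(y)$, and set

$$
\hat\lambda=\max\{\hat v-\psi(z),0\},\qquad \hat\xi=\big(\phi(y),\hat v,\psi(z),\hat\lambda\big).
$$

Then $\hat\xi$ is feasible for (4), and $I(\hat\xi)=0$.

Let $\hat z_{ts}=p_{ts}$ where $\hat\lambda_{ts}>0$, and $\hat z_{ts}=0$ elsewhere. Let $\hat y$ be the flow that Lemma 1 gives for the supply $p-\hat z$. The best response $\hat x=(\hat y,\hat z)$ is feasible for (3). All three inner products in (A.1) vanish at $(\hat x,\hat\xi)$, so $E(\hat x,\hat\xi)=0$.

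Since $x$ is optimal, the derivative of the objective of (3) at $x$ along the segment towards $\hat x$ is nonnegative. By (A.2), this says

$$
0\le\langle\hat y-y,\phi(y)\rangle+\langle\hat z-z,\psi(z)\rangle=E(\hat x,\hat\xi)-E(x,\hat\xi)=-E(x,\hat\xi).
$$

Thus $E(x,\hat\xi)+I(\hat\xi)=0$. In particular, $\hat\xi$ solves (4).

**Step 3: reading off the conditions.** Let $\xi$ be any solution of (4). By Steps 1 and 2, $I(\xi)=0$, so $u=\phi(y)$ and $w=\psi(z)$. Also $E(x,\xi)=0$, so every entrywise product in (A.1) vanishes.

- If $z_{ts}<p_{ts}$, then $\lambda_{ts}=0$, so $v_{ts}\le w_{ts}=\psi_{ts}(z_{ts})$.
- If $z_{ts}>0$, then $v_{ts}=w_{ts}+\lambda_{ts}\ge\psi_{ts}(z_{ts})$.
- If $y_{tsa}>0$, then the constraint $(Dv)_{tsa'}\le\phi_{tsa'}(y_{tsa'})$, which holds for all $a'$, is an equality at $a'=a$.

These are (5) and (6). ∎

### A.2 Proof of Theorem 2

The feasible set of (7) is compact and convex, and it is nonempty by Lemma 1. On this set, all entries of $Y$ lie in $[0,\rho]$. So a solution exists. Fix any solution $x=(y^\tau)$, with total flow $Y$.

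**Step 1.** Let $x'=(y'^{\,\tau})$ be feasible for (7), with total flow $Y'$, and let $\xi=(u,(v^\tau))$ be feasible for (8). Applying (2) with each horizon $\tau$ gives

$$
E(x',\xi):=\sum_\tau\langle y'^{\,\tau},u-Dv^\tau\rangle=\langle Y',u\rangle-\sum_\tau\langle p^\tau,v^\tau\rangle. \tag{A.4}
$$

Every entrywise product in the first sum is nonnegative. As before,

$$
I(\xi):=\sum_{t,s,a}\int_{\phi_{tsa}(Y_{tsa})}^{u_{tsa}}\big(\phi_{tsa}^{-1}(\alpha)-Y_{tsa}\big)\,d\alpha
$$

is nonnegative, and it vanishes only when $u=\phi(Y)$. Adding $E(x,\xi)+I(\xi)$ to the objective of (8) cancels $u$ and every $v^\tau$. So the solutions of (8) are exactly the feasible minimizers of $E(x,\xi)+I(\xi)$.

**Step 2.** For each $\tau$, apply Lemma 1 with horizon $\tau$, the costs $\phi(Y)$ restricted to $t\le\tau$, and the supply $p^\tau$. This gives feasible points $\hat\xi=(\phi(Y),(\hat v^\tau))$ and $\hat x=(\hat y^\tau)$ with $I(\hat\xi)=E(\hat x,\hat\xi)=0$. Put $\hat Y=\sum_\tau\hat y^\tau$. Differentiating the objective of (7) at $x$ towards $\hat x$ and using (A.4), we get

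$$
0\le\langle\hat Y-Y,\phi(Y)\rangle=E(\hat x,\hat\xi)-E(x,\hat\xi)=-E(x,\hat\xi).
$$

So the minimum is zero, and $\hat\xi$ attains it.

**Step 3.** Every solution $\xi$ of (8) therefore has $I(\xi)=E(x,\xi)=0$. Hence $u=\phi(Y)$, and $(Dv^\tau)_{tsa'}\le\phi_{tsa'}(Y_{tsa'})$ for all $t\le\tau$, $s$ and $a'$. Equality holds at $a'=a$ whenever $y^\tau_{tsa}>0$. This is (9). ∎
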